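\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{On the Minimum Entropy Production of Markov Jump Processes under Given Long-Time Cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thermodynamic uncertainty relations bound the entropy production in terms of observed fluctuations. We find the best such bound for finite Markov jump processes with bidirectional transitions and an unrestricted number of hidden states. The data are the joint long-time cumulants, up to any finite order $N\geq2$, of occupation times, transition counts and currents. Under a strict feasibility condition, the infimum of the entropy production rate over all processes with exactly these cumulants is the value of an explicit convex program, whose objective is a weighted sum of binary Kullback--Leibler divergences. The value depends only on the means and the covariance matrix. We also give a tight bound for the whole scaled cumulant generating function, and characterize the finite pointwise limits of these functions for currents with given affinities.
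\end{abstract}

\section{Introduction}
A basic task of nonequilibrium physics is to infer dissipation from partial observations. The thermodynamic uncertainty relation~\cite{BS,GHPE,Dechant} bounds the entropy production by the means and covariances of currents. Related bounds involve the dynamical activity~\cite{PBS,Garrahan}, and the two kinds were unified in~\cite{VVH}. Nishiyama~\cite{Nishiyama} traced the key step of this unification to the fact that a binary pair minimizes the symmetrized Kullback--Leibler divergence under a given triangular discrimination. Pietzonka and Coghi~\cite{PC} obtained bounds for a single counting observable, together with networks that saturate them. Buschmann, Seifert and Maier~\cite{BSM} gave bounds for several counting observables. State observables were studied in~\cite{DGS}, and higher cumulants in~\cite{WB}. Behind these results lies one minimization problem: what is the least entropy production of a process that reproduces the observed statistics? Versions of it with other kinds of data have been treated numerically~\cite{SD,NGB}.

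We solve this problem for the long-time cumulants of occupation times, transition counts and currents, under a strict feasibility condition and with no limit on the number of hidden states (Theorem~\ref{th:cumulants}). The answer is a convex program with one variable for each type of transition. It implies every continuous inequality between the entropy production and finitely many of these cumulants that is valid for all processes, and cumulants of order three or more do not enter it. We also obtain a tight bound for the generating function (Theorem~\ref{th:scgf}), and determine which generating functions of currents can be approximated when the affinities are known (Theorem~\ref{th:affinity}).

Our lower bounds use the rescaling of currents introduced in~\cite{GHPE}, together with an extension of the concavity lemma of~\cite{Nishiyama}. Without occupation times, the covariance inequality is closely related to those of~\cite{PC,BSM}, and we do not claim that case as new. The main contribution is the converse, which to our knowledge was not known for general joint data. It rests on the fact that hidden states can lock all currents to one another at an arbitrarily small cost in entropy production.

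\section{Preliminaries}
Logarithms are natural. Unless stated otherwise, graphs are finite and connected, and may have loops and parallel edges. Every edge $e$, directed from $e^-$ to $e^+$, is paired with a reverse edge $\bar e\neq e$. A function $q$ on edges is \emph{balanced} if outflow equals inflow at each vertex. Equivalently, $\sum_e q_e(u(e^+)-u(e^-))=0$ for every function $u$ on vertices.

\begin{definition}
An \emph{observation scheme} consists of an integer $d\geq0$ and a graph with vertex set $\cM$ (the \emph{coarse states}) and nonempty edge set $\cL$ (the \emph{labels}). A \emph{model} of the scheme consists of
\begin{itemize}
\item a Markov jump process on a graph with states $i$, transitions $e$ and rates $R_e>0$;
\item maps $i\mapsto m(i)$ onto $\cM$ and $e\mapsto\ell(e)$ onto $\cL$ that respect endpoints and reversal;
\item increments $\phi_e=-\phi_{\bar e}\in\R^d$.
\end{itemize}
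If $p$ is the stationary distribution and $K_e:=p_{e^-}R_e$, the \emph{entropy production rate} is
\begin{align}
\sigma:=\sum_eK_e\ln\frac{K_e}{K_{\bar e}}=\sum_eK_e\ln\frac{R_e}{R_{\bar e}}.
\end{align}
\end{definition}
Transitions that are not counted at all are treated in Section~\ref{sec:app}. Loops and parallel transitions are only a convenience, since passing to a finite covering graph removes them without changing $\sigma$ or the observed statistics.

\begin{definition}
Let $Y_\tau\in\R^{\cM}\times\R^{\cL}\times\R^d$ list the time spent in each coarse state, the number of jumps with each label, and the sum of the increments (the \emph{currents}) up to time $\tau$. For $\xi=(\beta,\alpha,x)$, the \emph{generating function} and the \emph{cumulants} are
\begin{align}
\Lambda(\xi):=\lim_{\tau\to\infty}\frac1\tau\ln\mathbb{E}\,e^{\xi\cdot Y_\tau},\qquad \kappa_k:=\nabla^k\Lambda(0).
\end{align}
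We write $y=(\pi,K,J)$ for the mean $\kappa_1$, so that $K_\ell=\sum_{\ell(e)=\ell}K_e$, and $C$ for the covariance $\kappa_2$.
\end{definition}
The mean lies in the set $\cY$ of triples in which $\pi$ is a positive probability vector, $K$ is positive and balanced, and $J\in\R^d$. Let $\cV$ be the linear space parallel to $\cY$. Its orthogonal complement consists of the vectors with $\beta$ constant, $\alpha_\ell=u(\ell^+)-u(\ell^-)$ for some $u$, and $x=0$. For these, $\xi\cdot Y_\tau$ is deterministic up to a bounded term. Hence, for $k\geq2$, $\kappa_k$ lies in the space $\Sym^k\cV$ of symmetric tensors over $\cV$.

\begin{definition}
For $t\in[0,1)$, the binary Kullback--Leibler divergence between $(\frac{1+t}2,\frac{1-t}2)$ and its reversal is
\begin{align}
g(t):=t\ln\frac{1+t}{1-t}.
\end{align}
With $h(q;a):=q\ln(q/a)-q+a$ and $r\in\R$, we also define
\begin{align}
\Psi_r(t)&:=\min_{q,\bar q\geq0,\ q-\bar q=rt}\Bigl\{h\Bigl(q;\frac{1+t}2\Bigr)+h\Bigl(\bar q;\frac{1-t}2\Bigr)\Bigr\}\label{eq:psi}\\
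&=\max_{\theta\in\R}\{rt\theta-\cosh\theta-t\sinh\theta+1\}.\label{eq:psidual}
\end{align}
\end{definition}
The second form is the Lagrange dual of the first. For $t=\tanh u$, its maximizer solves $\sinh(\theta+u)=r\sinh u$. Thus $\Psi_r(t)$ is smooth, and
\begin{align}
\Psi_r(t)=\tfrac12t^2(r-1)^2+O(|r-1|^3).\label{eq:psiexp}
\end{align}
Here $t^2$ is the binary triangular discrimination.

\begin{definition}
Let $y=(\pi,K,J)\in\cY$. A vector $t\in\R^\cL$ is \emph{admissible} if, for all $\ell$,
\begin{align}
\frac{|K_\ell-K_{\bar\ell}|}{K_\ell+K_{\bar\ell}}\leq t_\ell=t_{\bar\ell}<1.
\end{align}
It is \emph{strictly admissible} if all the left inequalities are strict. Put
\begin{align}
\sigma(y,t):=\sum_\ell K_\ell\,g(t_\ell),\qquad \mu(\xi):=\frac12\sum_\ell\alpha_\ell(K_\ell-K_{\bar\ell})+x\cdot J,\qquad \hat\alpha_\ell:=\frac{\alpha_\ell+\alpha_{\bar\ell}}2 .
\end{align}
We define
\begin{align}
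\Lambda_{y,t}(\xi):=\sup_{w,z}\Bigl\{\sum_m\beta_m\pi_mw_m+z\mu(\xi)+\sum_\ell K_\ell\bigl[c_\ell-w_{\ell^-}-c_\ell\Psi_{z/c_\ell}(t_\ell)\bigr]\Bigr\},\label{eq:Lyt}
\end{align}
where $z\in\R$, $w\in(0,\infty)^\cM$ satisfies $\pi\cdot w=1$, and $c_\ell:=e^{\hat\alpha_\ell}\sqrt{w_{\ell^-}w_{\ell^+}}$. We also define
\begin{align}
Q_{y,t}(\xi):=\sup_{v,\epsilon}\Bigl\{2\sum_m\beta_m\pi_mv_m+2\epsilon\mu(\xi)+\sum_\ell K_\ell\bigl[\hat\alpha_\ell^2+2\hat\alpha_\ell\hat v_\ell-\check v_\ell^2-t_\ell^2(\epsilon-\hat\alpha_\ell-\hat v_\ell)^2\bigr]\Bigr\},\label{eq:Q}
\end{align}
where $\epsilon\in\R$, $v\in\R^\cM$ satisfies $\pi\cdot v=0$, $\hat v_\ell:=(v_{\ell^-}+v_{\ell^+})/2$ and $\check v_\ell:=(v_{\ell^-}-v_{\ell^+})/2$.
\end{definition}
If $t\neq0$, the part of \eqref{eq:Q} that is quadratic in $(v,\epsilon)$ is negative definite, because the scheme is connected. In that case $Q_{y,t}$ is a quadratic form that depends continuously on $(y,t)$. In all cases $Q_{y,t}(\xi)$ is convex and non-increasing in the variables $t_\ell^2$, being a supremum of non-increasing affine functions of them.

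\section{Main results}
\begin{theorem}\label{th:scgf}
Fix an observation scheme.
\begin{enumerate}
\item[(a)] For every model with mean $y$, there is an admissible $t$ such that $\sigma=\sigma(y,t)$ and $\Lambda\geq\Lambda_{y,t}$.
\item[(b)] For every $y\in\cY$ and every admissible $t\neq0$, there is a sequence of models whose means tend to $y$, whose entropy production rates tend to $\sigma(y,t)$, and whose generating functions tend pointwise to $\Lambda_{y,t}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:cumulants}
Fix an observation scheme, $N\geq2$, $y\in\cY$, and arbitrary tensors $\kappa_k\in\Sym^k\cV$ for $2\leq k\leq N$. Let $C=\kappa_2$.
\begin{enumerate}
\item[(a)] For every model with mean $y$ and covariance $C$, there is an admissible $t$ such that $\sigma=\sigma(y,t)$ and
\begin{align}
\xi^\T C\xi\geq Q_{y,t}(\xi)\quad\text{for all }\xi.\label{eq:feasible}
\end{align}
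\item[(b)] Suppose that $t$ is strictly admissible and
\begin{align}
\xi^\T C\xi>Q_{y,t}(\xi)\quad\text{for all }\xi\in\cV\setminus\{0\}.\label{eq:strict}
\end{align}
Then some model has exactly the cumulants $y,\kappa_2,\dots,\kappa_N$ and the entropy production rate $\sigma(y,t)$.
\item[(c)] If at least one $t$ as in (b) exists, then
\begin{align}
\inf\{\sigma:\text{models with cumulants }y,\kappa_2,\dots,\kappa_N\}=\min\Bigl\{\sum_\ell K_\ell\,g(t_\ell): t\text{ admissible, \eqref{eq:feasible} holds}\Bigr\}.\label{eq:main}
\end{align}
\end{enumerate}
\end{theorem}
Since $s\mapsto g(\sqrt s)$ is convex, the right side of \eqref{eq:main} is a convex program in the variables $t_\ell^2$.

\begin{remark}
Data satisfying \eqref{eq:feasible} satisfy the hypothesis of (b) after we slightly increase $t$ and add to $C$ a small multiple of the identity on $\cV$. Hence every non-strict inequality between continuous functions of $(\sigma,\kappa_1,\dots,\kappa_N)$ that holds for all models is a consequence of (a).
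\end{remark}

A process with increments $\phi$ has \emph{affinity} $F\in\R^d$ if $\ln(R_e/R_{\bar e})=F\cdot\phi_e+u(e^+)-u(e^-)$ for some $u$. In that case $\sigma=F\cdot J$. In the next theorem, $\Lambda(\alpha,x)$ with $\alpha\in\R$ denotes the joint generating function of the total number of jumps and the currents.

\begin{theorem}\label{th:affinity}
Fix $F\in\R^d$, and consider all processes with affinity $F$.
\begin{enumerate}
\item[(a)] A function $f:\R\times\R^d\to\R$ with $f(0,0)=0$ is a pointwise limit of their functions $\Lambda(\alpha,x)$ if and only if it is a supremum of functions of the form
\begin{align}
ae^\alpha\cosh\bigl(\nu\cdot(x+F/2)\bigr)-b,\qquad a\geq0,\ \nu\in\R^d,\ b\in\R.\label{eq:cosh}
\end{align}
\item[(b)] A function $f:\R^d\to\R$ with $f(0)=0$ is a pointwise limit of their functions $\Lambda(0,x)$ if and only if it is a supremum of functions of the form $(\nu\cdot(x+F/2))^2-b$. For $d=1$, this means that $f$ is a convex non-decreasing function of $x(x+F)$.
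\end{enumerate}
\end{theorem}
For $d=1$, the fluctuation theorem~\cite{LS} says that $\Lambda(0,x)$ is a function of $x(x+F)$. The parabolic bound~\cite{GHPE,PBS} says that this function lies above its tangent at the origin.

\subsection{Proofs}
We begin with five lemmas. We use the following facts from~\cite{Rockafellar}. Pointwise convergence of convex functions to a finite limit on a Euclidean space is locally uniform, and it implies convergence of gradients where the functions and the limit are differentiable. A convex set in finite dimension contains the interior of its closure.

By \eqref{eq:psiexp}, the first lemma extends the Kullback--Leibler case of~\cite[Lemma 1]{Nishiyama}.

\begin{lemma}\label{lem:concave}
For every $r\in\R$, the function $\Psi_r\circ g^{-1}$ is concave on $[0,\infty)$.
\end{lemma}
\begin{proof}
Write $t=\tanh u$ with $u>0$, and let $\sinh v=r\sinh u$. Then $g(t)=2tu$, the maximizer in \eqref{eq:psidual} is $\theta=v-u$, and
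\[
\Psi_r(t)=rt(v-u)-\frac{\cosh v}{\cosh u}+1 .
\]
Hence $\Psi_{-r}=\Psi_r+rg$, and we may assume $r\geq0$, so that $v\geq0$. By \eqref{eq:psidual}, $\Psi_r$ is convex and nonnegative with $\Psi_r(0)=0$. Therefore $\Psi_r'(t)=r\theta-\sinh\theta$ is nonnegative. Put
\[
H_1(u):=\frac{\Psi_r'(t)}{\sinh u}=\frac{r(v-u)}{\sinh u}-r\cosh u+\cosh v,\qquad
H_2(u):=\frac{g'(t)}{\sinh u}=\frac{2u}{\sinh u}+2\cosh u .
\]
Using $dv/du=\tanh v/\tanh u$, we obtain
\[
H_1'(u)=\frac{r\cosh^3u}{\sinh^2u}\Bigl(\tanh v-\tanh u-\frac{v-u}{\cosh^2u}\Bigr),\qquad
H_2'(u)=\frac{2\cosh u\,(\sinh u\cosh u-u)}{\sinh^2u}.
\]
The first is nonpositive because $\tanh$ is concave on $[0,\infty)$, and the second is positive. Thus $\Psi_r'/g'=H_1/H_2$ is non-increasing.
\end{proof}

A \emph{weighted model} is a model together with an arbitrary real function $U$ on its states. Let $\lambda(\xi)$ be the eigenvalue of largest real part of the matrix
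\begin{align}
M(\xi)_{ii'}:=\sum_{e:\,i\to i'}R_e\,e^{\alpha_{\ell(e)}+x\cdot\phi_e}+(U_i+\beta_{m(i)})\delta_{ii'}.\label{eq:M}
\end{align}
By the Perron--Frobenius theorem it is real and simple, hence analytic in $\xi$. An ordinary model is given the function $U_i=-\sum_{e^-=i}R_e$, and then $\lambda=\Lambda$. For a probability vector $\rho$ on states and a balanced $q\geq0$ on transitions, put
\begin{align}
\Phi_\xi(\rho,q):=\sum_i(U_i+\beta_{m(i)})\rho_i+\sum_eq_e\Bigl(1+\alpha_{\ell(e)}+x\cdot\phi_e-\ln\frac{q_e}{\rho_{e^-}R_e}\Bigr).
\end{align}
This function of $(\rho,q)$ is concave and upper semicontinuous, with compact superlevel sets. For an ordinary model,
\begin{align}
\Phi_\xi(\rho,q)=\sum_i\beta_{m(i)}\rho_i+\sum_e\bigl[(\alpha_{\ell(e)}+x\cdot\phi_e)q_e-h(q_e;\rho_{e^-}R_e)\bigr].\label{eq:Phi}
\end{align}
The next lemma records the variational formula of~\cite{BFG} and the Doob transform~\cite{CT}.

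\begin{lemma}\label{lem:doob}
For a weighted model, $\lambda(\xi)=\max_{\rho,q}\Phi_\xi(\rho,q)$. For each $\xi^0=(\beta^0,\alpha^0,x^0)$, there is an ordinary model on the same graph, called the \emph{transform at $\xi^0$}, with generating function $\lambda(\xi^0+\xi)-\lambda(\xi^0)$. Its rates satisfy
\begin{align}
\ln\frac{R'_e}{R'_{\bar e}}=\ln\frac{R_e}{R_{\bar e}}+\alpha^0_{\ell(e)}-\alpha^0_{\ell(\bar e)}+2x^0\cdot\phi_e+u(e^+)-u(e^-)\quad\text{for some }u.\label{eq:ratio}
\end{align}
\end{lemma}
\begin{proof}
Let $\chi>0$ be the right Perron vector of $M(\xi^0)$, and set $R'_e:=R_e\exp(\alpha^0_{\ell(e)}+x^0\cdot\phi_e)\chi_{e^+}/\chi_{e^-}$. This gives \eqref{eq:ratio}. The total rate out of $i$ is $\lambda(\xi^0)-U_i-\beta^0_{m(i)}$, so the matrix \eqref{eq:M} of the new model is similar to $M(\xi^0+\xi)-\lambda(\xi^0)I$. For balanced $q$ we have $\Phi_{\xi^0}(\rho,q)=\lambda(\xi^0)-\sum_eh(q_e;\rho_{e^-}R'_e)$. The last sum is nonnegative, and it vanishes at the stationary distribution and fluxes of $R'$.
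\end{proof}

To keep track of $\sigma$, we will append to a model the \emph{auxiliary current} with increments $\phi^0_e:=\ln(R_e/R_{\bar e})$, whose mean is $\sigma$.

A \emph{lift} of a model is a weighted model whose graph maps onto the given graph, and which inherits $R$, $U$, $m$, $\ell$ and $\phi$ through this map. The next lemma locks all currents together. Its proof uses averaging over boxes, as in Kesten's criterion for amenability~\cite{Kesten}.

\begin{lemma}\label{lem:lock}
Let $j\neq0$ be a balanced function on the transitions of a model, with $j_{\bar e}=-j_e$. Then
\begin{align}
\lambda^j(\xi):=\max\{\Phi_\xi(\rho,q):\ (q_e-q_{\bar e})_e\in\R j\}
\end{align}
is the pointwise limit of the functions $\lambda$ of a sequence of lifts.
\end{lemma}
\begin{proof}
By concavity, the maximum is approached by strictly positive pairs, since we can mix a maximizer with the uniform $\rho$ and $q\equiv1$.

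Suppose that $j^{(n)}\to j$. Compactness and upper semicontinuity give $\limsup\lambda^{j^{(n)}}\leq\lambda^j$. If $q>0$ and $q_e-q_{\bar e}=zj_e$, then $q+z(j^{(n)}-j)/2$ is feasible for $j^{(n)}$ when $n$ is large. Hence $\lambda^{j^{(n)}}\to\lambda^j$. By a diagonal argument, we may assume that $j$ is rational.

Choose $\psi_e=-\psi_{\bar e}\in\Z^r$ whose coordinates span the antisymmetric functions orthogonal to $j$. The constraint on $q$ becomes $\sum_eq_e\psi_e=0$. Form the graph with states $(i,a)$, $a\in\Z^r$, and a transition over $e$ from $(e^-,a)$ to $(e^+,a+\psi_e)$ for each $e$ and $a$. Let $G$ be one of its connected components. Exhaust $G$ by an increasing sequence of finite connected subgraphs that map onto the original graph. These are lifts, and their functions $\lambda_n$ are non-decreasing in $n$ by Lemma~\ref{lem:doob}.

A pair $(\tilde\rho,\tilde q)$ on a lift projects to a pair $(\rho,q)$. Since $\tilde q$ is balanced and $\psi$ is the increment of the coordinate $a$, we have $\sum_eq_e\psi_e=0$. Projection does not decrease $\Phi_\xi$, by the log-sum inequality. Hence $\lambda_n\leq\lambda^j$.

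Conversely, let $(\rho,q)$ be strictly positive and feasible. By density we may assume that $Dq$ is integral for some positive integer $D$. Euler's theorem gives a closed walk that uses each $e$ exactly $Dq_e$ times. As $\sum_eq_e\psi_e=0$, it lifts to a closed walk in $G$. The translations preserving $G$ form a free abelian group $\Gamma$, which acts freely and transitively on the states of $G$ over each $i$. Let $\Gamma_L$ be a box of side $L$ in $\Gamma$.

Let $\tilde q$ be the sum of the edge counts of all $\Gamma_L$-translates of the lifted walk, divided by $D|\Gamma_L|$. It is balanced and projects to $q$. It is at most $q_e/|\Gamma_L|$ on each transition over $e$, because a step of the walk is carried to a given transition by at most one translation. The number $n_i$ of visited states over $i$ is $(1+o(1))|\Gamma_L|$ as $L\to\infty$. Give each of them the mass $\tilde\rho=\rho_i/n_i$. Then
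\[
\Phi_\xi(\tilde\rho,\tilde q)\geq\Phi_\xi(\rho,q)-\sum_eq_e\ln\frac{n_{e^-}}{|\Gamma_L|}=\Phi_\xi(\rho,q)-o(1).
\]
Since $(\tilde\rho,\tilde q)$ has finite support, $\lim_n\lambda_n\geq\lambda^j$.
\end{proof}

The next lemma changes one cumulant by switching slowly between two nearly identical copies of a model.

\begin{lemma}\label{lem:switch}
Let a model have covariance $C$ and cumulants $\kappa_k$. Let $k\geq2$, $c>0$, $s\in\R$, and $b=C\eta$ for some vector $\eta$. Put $\varphi(s):=\sqrt{1+s^2}$. There is a sequence of models whose entropy production rates and cumulants of order less than $k$ tend to those of the given model, and whose $k$th cumulants tend to $\kappa_k+c\,\varphi^{(k)}(s)\,b^{\otimes k}$.
\end{lemma}
\begin{proof}
Append the auxiliary current, and extend $\eta$ by zero. Let $B(\xi)$ be the first term of \eqref{eq:M} divided by $\sum_eK_e$, so that $p^\T B(0)\mathbf 1=1$. For small $\omega>0$, put $\delta:=c\omega^{k-1}$ and $\gamma:=\delta\omega$. The matrix
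\[
\tilde M(\xi):=\begin{pmatrix}M(\xi+\delta\eta)+(\gamma s-\Lambda(\delta\eta))I&\gamma B(\xi)\\ \gamma B(\xi)&M(\xi-\delta\eta)-(\gamma s+\Lambda(-\delta\eta))I\end{pmatrix}
\]
belongs to a weighted model with two copies of each state and four copies of each transition. Denote its function by $\tilde\lambda$.

For complex $\xi$ near $0$, an analytic change of basis splits $M(\xi)$ into the simple eigenvalue $\Lambda(\xi)$ and a block whose eigenvalues have real parts below a negative constant. At $\xi=0$, the left and right eigenvectors for $\Lambda(0)=0$ are $p$ and $\mathbf 1$. Apply this change of basis to both diagonal blocks of $\tilde M(\omega\zeta)$. Uniformly for bounded complex $\zeta$, as $\omega\to0$,
\[
\Lambda(\omega\zeta\pm\delta\eta)-\Lambda(\pm\delta\eta)=\Lambda(\omega\zeta)\pm\gamma\,b\cdot\zeta+o(\gamma).
\]
The two entries that couple the two leading coordinates are $\gamma+o(\gamma)$. Eliminating the other coordinates by a Schur complement contributes $O(\gamma^2)$. Hence, for bounded $\theta$, the number $\Lambda(\omega\zeta)+\gamma\theta$ is an eigenvalue exactly when
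\[
\det\begin{pmatrix}s+b\cdot\zeta-\theta&1\\1&-s-b\cdot\zeta-\theta\end{pmatrix}+o(1)=0,
\]
where the error term is analytic in $(\zeta,\theta)$ and uniformly small.

On a fixed small complex neighborhood of $\zeta=0$, Rouch\'e's theorem gives two simple roots $\theta=\pm\varphi(s+b\cdot\zeta)+o(1)$, analytic in $\zeta$. The real parts of the remaining eigenvalues stay below a negative constant. Thus the root with the plus sign gives $\tilde\lambda(\omega\zeta)$ for real $\zeta$. Cauchy's estimates yield
\[
\nabla^n\tilde\lambda(0)=\kappa_n+c\,\omega^{k-n}\bigl(\varphi^{(n)}(s)\,b^{\otimes n}+o(1)\bigr),\qquad 1\leq n\leq k.
\]
The transforms at $0$ therefore have the stated limiting cumulants. The logarithmic rate ratios of the weighted model equal $\phi^0_e+O(\delta)$, and the means of the auxiliary current and of the counts converge. By \eqref{eq:ratio}, the entropy production rates converge to $\sigma$.
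\end{proof}

The last lemma turns approximate realizations into exact ones.

\begin{lemma}\label{lem:exact}
Let $\mathcal D\subset\R\times\cY\times\prod_{k=2}^N\Sym^k\cV$ be the set of data $(\sigma,y,\kappa_2,\dots,\kappa_N)$ of all models of a scheme. Then $\mathcal D$ contains the interior of its closure.
\end{lemma}
\begin{proof}
We find coordinates in which $\mathcal D$ is convex. Fix $m_0\in\cM$, and let $\mathcal U$ be the space of vectors $\xi$ with $\beta_{m_0}=0$ and $\alpha$ balanced. It is a complement of $\cV^\perp$. So the cumulants up to order $N$ are equivalent to the Taylor polynomial of degree $N$ of $\Lambda|_{\mathcal U}$ at $0$.

Let $\iota$ be the unit vector of the coordinate $\beta_{m_0}$. Since $\pi_{m_0}>0$, the equation $\Lambda(\xi-\Theta(\xi)\iota)=0$ defines an analytic function $\Theta$ near $0$ in $\mathcal U$. Let $\iota'\in\mathcal U$ have $\beta_m=1$ for $m\neq m_0$ and all other entries zero. Adding a constant to all $\beta_m$ adds it to $\Lambda$. Hence, near $0$ in $\mathcal U$,
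\[
\Theta(\xi)=\Lambda(\xi+\Theta(\xi)\iota'),\qquad\Lambda(\xi)=\Theta(\xi-\Lambda(\xi)\iota').
\]
By the implicit function theorem, these relations give a homeomorphism between the Taylor polynomials with $\iota'\cdot\nabla\Lambda(0)<1$ and those with $\iota'\cdot\nabla\Theta(0)>-1$. Both sets are open. It therefore suffices to show that the pairs $(\sigma/\pi_{m_0},\Theta)$ are closed under positive scaling and addition.

Multiplying all rates out of the states over $m_0$ by $c>0$ multiplies both entries of the pair by $c$.

Given two models, take as states the pairs $(i_1,i_2)$ with at least one component over $m_0$. Each component moves with its own rates, labels and increments, but only while the other is over $m_0$. The coarse state of the pair is that of the component not over $m_0$, if there is one, and is $m_0$ otherwise. This is a model of the scheme. Its stationary distribution is proportional to $p^{(1)}_{i_1}p^{(2)}_{i_2}$, since the resulting fluxes are balanced on each slice where one component is fixed over $m_0$. Consequently $\sigma/\pi_{m_0}$ adds.

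Let $\chi^{(n)}$ be the right Perron vector of model $n$ at $\xi-\Theta_n(\xi)\iota$. Then $\chi^{(1)}_{i_1}\chi^{(2)}_{i_2}$ is a positive null vector of the matrix \eqref{eq:M} of the combined model at $\xi-(\Theta_1(\xi)+\Theta_2(\xi))\iota$. Thus $\Theta$ adds as well.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:scgf}}\mbox{}
\begin{proof}
(a) Fix $w$ and $z$ as in \eqref{eq:Lyt}. In \eqref{eq:Phi}, take $\rho_i=w_{m(i)}p_i$ and any $q\geq0$ with
\begin{align}
q_e-q_{\bar e}=z(K_e-K_{\bar e})\quad\text{for all }e.\label{eq:scaled}
\end{align}
Such a $q$ is balanced. Write $w_{\ell^-}e^{\alpha_\ell}=c_\ell e^{\theta_\ell}$, so that $\theta_{\bar\ell}=-\theta_\ell$. For $\ell=\ell(e)$,
\[
\alpha_\ell q_e-h(q_e;w_{\ell^-}K_e)=\theta_\ell q_e+(c_\ell-w_{\ell^-})K_e-h(q_e;c_\ell K_e).
\]
By \eqref{eq:scaled} and the balance of $K$, we have $\sum_e(\theta_{\ell(e)}+x\cdot\phi_e)q_e=z\mu(\xi)$. Let $t_e:=|K_e-K_{\bar e}|/(K_e+K_{\bar e})$. Optimizing each pair $(q_e,q_{\bar e})$ with \eqref{eq:psi} gives
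\begin{align}
\max_q\Phi_\xi(\rho,q)=\sum_m\beta_m\pi_mw_m+z\mu(\xi)+\sum_\ell K_\ell(c_\ell-w_{\ell^-})-\sum_eK_e\,c_{\ell(e)}\Psi_{z/c_{\ell(e)}}(t_e).\label{eq:partial}
\end{align}
Define $t_\ell$ by letting $g(t_\ell)$ be the average of $g(t_e)$, with weights $K_e$, over the transitions labelled $\ell$ or $\bar\ell$. Then $\sigma=\sum_eK_eg(t_e)=\sigma(y,t)$. Since $g$ is convex and increasing, $t_\ell$ is at least the corresponding average of $t_e$. By the triangle inequality, $t$ is admissible. By Lemma~\ref{lem:concave} and Jensen's inequality, \eqref{eq:partial} is at least the expression in braces in \eqref{eq:Lyt}. Lemma~\ref{lem:doob} gives $\Lambda\geq\Lambda_{y,t}$.

(b) We build a model with state set $\cM$. Split each label into two transitions $(\ell,\pm)$, where $(\ell,\pm)$ has the reverse $(\bar\ell,\mp)$. Set
\[
K_{(\ell,\pm)}:=\frac{1\pm t_\ell}4\Bigl(K_\ell+K_{\bar\ell}\pm\frac{K_\ell-K_{\bar\ell}}{t_\ell}\Bigr),\qquad R_{(\ell,\pm)}:=\frac{K_{(\ell,\pm)}}{\pi_{\ell^-}},
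\]
with $0/0:=0$, and delete the pairs of transitions with zero rates. Since $K_{(\ell,+)}+K_{(\ell,-)}=K_\ell$, the distribution $\pi$ is stationary. Every transition has $t_e=t_{\ell(e)}$, so $\sigma=\sigma(y,t)>0$. The increments $\phi_e:=\phi^0_eJ/\sigma$ make the mean equal to $y$.

For this model, \eqref{eq:partial} equals the expression in braces in \eqref{eq:Lyt}. Hence $\Lambda_{y,t}=\lambda^j$ with $j_e=K_e-K_{\bar e}$, and Lemma~\ref{lem:lock} gives lifts with $\lambda_n\to\Lambda_{y,t}$.

We next expand the expression in braces, with $w=1+v$ and $z=1+\epsilon$. The balance of $K$ lets us replace $w_{\ell^-}$ in the sum by $1+\hat v_\ell$. To second order,
\[
c_\ell-1-\hat v_\ell=\hat\alpha_\ell+\tfrac12\bigl(\hat\alpha_\ell^2+2\hat\alpha_\ell\hat v_\ell-\check v_\ell^2\bigr).
\]
Together with \eqref{eq:psiexp}, this shows that the expression equals
\begin{align}
\xi\cdot y+\tfrac12W(\xi,v,\epsilon)+O(|(\xi,v,\epsilon)|^3),\label{eq:expand}
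\end{align}
where $W$ is the expression in braces in \eqref{eq:Q}. As a partial maximum of $\Phi_\xi$, the expression in \eqref{eq:Lyt} is concave in $(w,z)$. At $\xi=0$ it has a nondegenerate critical point at $v=0$, $\epsilon=0$. By the implicit function theorem, $\Lambda_{y,t}$ is smooth near $0$, and
\begin{align}
\Lambda_{y,t}(\xi)=\xi\cdot y+\tfrac12Q_{y,t}(\xi)+O(|\xi|^3).\label{eq:taylor}
\end{align}
The transforms of the lifts at $0$ thus have generating functions tending to $\Lambda_{y,t}$ and means tending to $y$. We run this construction with the auxiliary current appended, which replaces $J$ by $(J,\sigma(y,t))$. Then \eqref{eq:ratio} shows that the entropy production rates tend to $\sigma(y,t)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:cumulants}}\mbox{}
\begin{proof}
(a) Take $t$ from Theorem~\ref{th:scgf}(a). The expansion \eqref{eq:expand} holds for every admissible $t$. Hence $\Lambda(\delta\xi)\geq\delta\,\xi\cdot y+\frac12\delta^2W(\xi,v,\epsilon)+O(\delta^3)$ for all $(v,\epsilon)$. Letting $\delta\to0$ gives \eqref{eq:feasible}.

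(b) Consider the set of data $(\sigma(y,t),y,\kappa_2,\dots,\kappa_N)$ with $t$ as in (b). It is open, because $Q_{y,t}$ is continuous in $(y,t)$ and $\sigma(y,t)$ is continuous and strictly increasing in $t$. By Lemma~\ref{lem:exact}, it suffices to approximate each of its points by the data of models.

\emph{Step 1: a covariance below $C$.} Take the lifts from the proof of Theorem~\ref{th:scgf}(b), with the auxiliary current appended. Convergence of $\lambda_n$ does not by itself control the Hessians at $0$, so we use the touching argument from the theory of viscosity solutions~\cite{CIL}. Fix $\delta>0$ and a closed ball about $0$ on which $\Lambda_{y,t}$ is smooth. Let $\xi_n$ maximize $\lambda_n-\Lambda_{y,t}-\delta|\xi|^2$ on this ball. Uniform convergence gives $\xi_n\to0$. Thus, for large $n$,
\[
\nabla\lambda_n(\xi_n)=\nabla\Lambda_{y,t}(\xi_n)+2\delta\xi_n,\qquad\nabla^2\lambda_n(\xi_n)\preceq\nabla^2\Lambda_{y,t}(\xi_n)+2\delta I.
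\]
By \eqref{eq:taylor} and \eqref{eq:ratio}, the transforms at $\xi_n$ have means tending to $y$ and entropy production rates tending to $\sigma(y,t)$. Now discard the auxiliary current. By \eqref{eq:strict}, for small $\delta$ and large $n$ the covariance $C'$ of the transform is such that $C-C'$ is positive definite on $\cV$. Fix one such model.

\emph{Step 2: a nondegenerate covariance.} Take a copy of the graph of the scheme with zero increments. Add $d$ pairs of transitions parallel to one fixed pair, with the same labels and with the unit vectors of $\R^d$ as forward increments. Give this graph unit rates and a constant $U$ so negative that its $\lambda(0)$ is negative. Join it to our model by one pair of transitions with compatible labels, zero increments and a common small rate. The leading eigenvalue is still simple when this rate is zero, so it is jointly analytic in the rate and in $\xi$ near $0$. Using the auxiliary current again, we see that the transform at $0$ has $\sigma$, mean and covariance arbitrarily close to the previous ones.

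The new covariance, again called $C'$, is positive definite on $\cV$. Indeed, the added graph lets us realize any nonzero $\xi\in\cV$ as the change of the mean under a variation $(\dot\rho,\dot q)$, with $\sum_i\dot\rho_i=0$ and $\dot q$ balanced. Evaluate \eqref{eq:Phi} at the stationary pair plus $a\epsilon(\dot\rho,\dot q)$. This gives $\Lambda(\epsilon\xi)\geq\epsilon\,\xi\cdot\kappa_1+a\epsilon^2|\xi|^2-O(a^2\epsilon^2)$, and a small $a>0$ yields $\xi^\T C'\xi>0$.

\emph{Step 3: matching the cumulants.} Write $C-C'$ as a finite sum of terms $bb^\T$ with $b\in\cV$. Add these one at a time by Lemma~\ref{lem:switch}, with $k=2$, $c=1$ and $s=0$. The covariance stays positive definite on $\cV$, so every $b\in\cV$ is in its range.

Next treat $k=3,\dots,N$ in this order. The function $\varphi^{(k-1)}$ is nonzero and vanishes at $\pm\infty$, so $\varphi^{(k)}$ takes both signs. By polarization, the difference between the target and the present $k$th cumulant is a finite sum of terms $\pm b^{\otimes k}$ with $b\in\cV$. Lemma~\ref{lem:switch} adds each of them with an arbitrarily small error, and with an arbitrarily small change in $\sigma$ and in the lower cumulants. This proves (b).

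(c) The minimum exists because \eqref{eq:feasible} is a closed condition and $g(t)\to\infty$ as $t\to1$. Part (a) gives the inequality $\geq$. Let $t^*$ be a minimizer and let $t^\circ$ be as in (b). For $0<\delta<1$, define $t$ by $t_\ell^2=(1-\delta)(t_\ell^*)^2+\delta(t_\ell^\circ)^2$. By convexity, $t$ satisfies the hypothesis of (b). Letting $\delta\to0$ gives the inequality $\leq$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:affinity}}\mbox{}
\begin{proof}
Put $X:=x+F/2$. We say that a function \emph{supports} $f$ at a point if it is at most $f$ everywhere and equals $f$ at that point.

\emph{Necessity.} Regard a process with affinity $F$ as a model with one coarse state and one pair of labels, and set $\alpha_\ell=\alpha_{\bar\ell}=\alpha$. Its transform at $(\alpha^0,x^0)$ has affinity $2X^0$. Let $A$ be the total jump rate of the transform and $J$ its mean current. Theorem~\ref{th:scgf}(a) gives $t=\tanh u$ with $Ag(t)=2X^0\cdot J$. If $t>0$, put $\nu:=J/(At)$, so that $\nu\cdot X^0=u$. If $t=0$, then $J=0$ and we put $\nu:=0$. By \eqref{eq:psidual} and Legendre duality,
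\[
\Lambda_{y,t}(\alpha,x)=Ae^\alpha\bigl(\cosh(\nu\cdot x)+t\sinh(\nu\cdot x)\bigr)-A=\frac{Ae^\alpha\cosh(\nu\cdot(X^0+x))}{\cosh u}-A.
\]
Thus a function \eqref{eq:cosh} supports $\Lambda$ at every point. Since $\cosh\sqrt s$ is convex and increasing in $s$, a function $(\nu\cdot X)^2-b$ also supports $\Lambda(0,\cdot)$ at every point.

These properties pass to a finite limit $f$, because the convergence is locally uniform. In case (a), let $(a_n,\nu_n,b_n)$ describe functions supporting $\Lambda_n$ at $(\alpha^0,x^0)$. Evaluating at $(\alpha^0+1,x^0)$ shows that $a_n$ and $b_n$ are bounded. If a subsequence of $\nu_n$ is bounded, we pass to a limit. Otherwise, evaluating at $X=(|X^0|+1)\nu_n/|\nu_n|$ shows that $a_n\cosh(\nu_n\cdot X^0)\to0$, and a constant supports $f$. In case (b), the same choice of $X$ shows that $\nu_n$ is bounded. Then $b_n$ is bounded too, and we pass to a limit.

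\emph{Sufficiency.} For $a>0$, the function \eqref{eq:cosh} is the $\lambda$ of a weighted model with one state, $U=-b$, and one pair of loops with increments $\pm\nu$ and rates $\frac a2e^{\pm F\cdot\nu/2}$. The case $a=0$ is a limit of these. Join finitely many such states in a path, by transitions with zero increments and a common rate $\delta$. As $\delta\to0$, the function $\lambda$ tends to the maximum of the corresponding functions \eqref{eq:cosh}. The transform at $0$ has affinity $F$ and generating function $\lambda-\lambda(0)$.

A supremum of continuous functions on a Euclidean space is the supremum of a countable subfamily, hence a limit of finite maxima. Since $f$ vanishes at the origin, a diagonal argument proves (a). For (b), use in addition $2\delta^{-2}(\cosh(\delta\nu\cdot X)-1)\to(\nu\cdot X)^2$. For $d=1$, the finite suprema of non-decreasing affine functions of $X^2=x(x+F)+F^2/4$ are exactly its convex non-decreasing functions.
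\end{proof}

\section{Applications of main results}\label{sec:app}
Often only some linear combinations of the coordinates of $Y_\tau$ are observed. A strict inequality between quadratic forms on a subspace extends to the whole space if the larger form is chosen large enough on a complement. Hence, in applying Theorem~\ref{th:cumulants}(b), it suffices to check \eqref{eq:strict} on the observed combinations, taken modulo $\cV^\perp$. The unspecified higher cumulants may be chosen arbitrarily.

\subsection{Hidden transitions}
Suppose that transitions within a coarse state may be \emph{hidden}, meaning that they have no label. They may still carry increments. For $P\in[0,\infty)^\cM$, define $Q_{y,t,P}$ by subtracting $\sum_mP_m(\epsilon-v_m)^2$ inside the braces of \eqref{eq:Q}.

\begin{corollary}\label{cor:hidden}
Let $y,\kappa_2,\dots,\kappa_N$ be as in Theorem~\ref{th:cumulants}. Suppose that \eqref{eq:strict} holds with $Q_{y,t,P}$ for some strictly admissible $t$ and some $P$. Over all processes with these cumulants, with hidden transitions allowed,
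\begin{align}
\inf\sigma=\inf\Bigl\{\sum_\ell K_\ell\,g(t_\ell)+2\sum_mP_m:\ t\text{ admissible},\ P\geq0,\ \xi^\T C\xi\geq Q_{y,t,P}(\xi)\text{ for all }\xi\Bigr\}.
\end{align}
\end{corollary}
\begin{proof}
Give the hidden transitions within $m$, if there are any, a new pair of labels with total rate $A_m$ and parameter $t_m$. Apply Theorem~\ref{th:cumulants}(a) with $\alpha=0$ on these labels. They contribute the extra term with $P_m=A_mt_m^2$, and $A_mg(t_m)\geq2P_m$. This proves the inequality $\geq$.

For the converse, convexity and monotonicity in $(t^2,P)$ let us assume that $t$ is strictly admissible, that all $P_m>0$, and that the constraint is strict. Give each new label the rate $P_m/(2\delta^2)$ and the parameter $\delta$, and apply Theorem~\ref{th:cumulants}(b). The new labels contribute $\sum_mP_m\,g(\delta)/\delta^2$ to $\sigma$, which tends to $2\sum_mP_m$ as $\delta\to0$.
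\end{proof}

\subsection{Closed forms}
Each value below remains the exact infimum if finitely many higher cumulants are also prescribed, arbitrarily, for the observables whose covariance is given.

\begin{itemize}
\item \emph{Currents and activity.} Let the total jump rate $A$, the mean currents $J$ and their covariance $C\succ0$ be given, with $J^\T C^{-1}J<A$. Use one coarse state and one pair of labels. For $\alpha=0$, we have $Q_{y,t}=(x\cdot J)^2/(At^2)$. Choosing $K_\ell=K_{\bar\ell}=A/2$ for the converse, we obtain
\begin{align}
\inf\sigma=A\,g\Bigl(\sqrt{J^\T C^{-1}J/A}\Bigr).
\end{align}
The lower bound is the long-time form of the relation in~\cite{VVH}. Thus no finite set of higher long-time cumulants of the currents can improve that relation.

\item \emph{Partially observed transitions.} Take one coarse state and allow hidden transitions. Choose one label $\ell$ from each observed pair. Let the rates $K_\ell$ and $K_{\bar\ell}$, and the covariance $C\succ0$ of the net counts, be given. With $j_\ell:=K_\ell-K_{\bar\ell}$, the observed entropy production and pseudo-entropy production are
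\[
\sigma_{\rm obs}:=\sum_{\text{pairs}}j_\ell\ln\frac{K_\ell}{K_{\bar\ell}},\qquad\sigma^{\rm ps}_{\rm obs}:=2\sum_{\text{pairs}}\frac{j_\ell^2}{K_\ell+K_{\bar\ell}}.
\]
For $\hat\alpha=0$, the constraint of Corollary~\ref{cor:hidden} reads $P+\sum_\ell K_\ell t_\ell^2\geq j^\T C^{-1}j$. Since $g(t)-2t^2$ is increasing, the smallest admissible $t$ is optimal, and
\begin{align}
\inf\sigma=\sigma_{\rm obs}+\max\bigl\{0,\ 2j^\T C^{-1}j-\sigma^{\rm ps}_{\rm obs}\bigr\}.
\end{align}
When the second term is positive, this exceeds both $\sigma_{\rm obs}$ and the bound $2j^\T C^{-1}j$ of~\cite{Dechant}.

\item \emph{Occupation time of a two-level signal.} Take two coarse states joined by one pair of labels, and allow hidden transitions. Let $\pi_1$, $\pi_2$, the total switching rate $A$, and the variance rate $V>0$ of the time spent in the first state be given. For $\beta=(1,0)$ and $\alpha=0$, the choice $\epsilon=(v_1+v_2)/2$ gives $Q_{y,t,P}\geq4\pi_1^2\pi_2^2/(A+P_1+P_2)$, with equality if $P_1=P_2$. Letting $t\to0$ for the converse, we obtain
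\begin{align}
\inf\sigma=\max\Bigl\{0,\ \frac{8\pi_1^2\pi_2^2}V-2A\Bigr\}.
\end{align}
The lower bound is of the type derived in~\cite{DGS}, and the converse shows that it is optimal for these data.
\end{itemize}

\section{Conclusion}
For strictly feasible data, we have determined the infimum of the entropy production rate of finite Markov jump processes under finitely many long-time cumulants of occupation times, counts and currents. It is given by binary Kullback--Leibler divergences and depends only on the first two cumulants. We have also obtained the corresponding tight bound for the generating function, and described the finite limits of generating functions of currents with given affinities.

Our constructions may use many hidden states and long relaxation times. They do not settle the problem when the number of states, the relaxation time or the observation time is bounded.

\end{document}
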